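\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\m}{\mathfrak m}
\newcommand{\hel}{\mathfrak h}
\newcommand{\disc}{\mathfrak d}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Generalized Fr\'echet Means with a Data-Driven Loss:\\
Adaptive Rates for Isotropic Decreasing Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a density decreases with the distance from a point, all increasing losses aim at that point, but the corresponding empirical means can have very different accuracies. We show how to choose the loss from the data. The sample space is $\R^d$ or a rank-one symmetric space, and the radial profile of the density is an arbitrary unknown non-increasing function. We construct an empirical $\phi$-mean with a learned loss and bound its finite-sample error by an explicit functional of the profile. Up to logarithmic factors in the sample size, this bound is minimax on a neighbourhood of every profile, where neighbourhoods are defined through the probabilities of spherical shells. We then determine, again up to logarithms, the worst-case price of not knowing the profile. It is a factor $n^{1/6}$ on Euclidean spaces, spheres and projective spaces, and a factor $n^{1/2}$ on hyperbolic spaces. For mixtures of $k$ log-concave profiles the price is $\sqrt k$, until it reaches these ceilings. The lower bounds hold for all estimators.
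\end{abstract}

\section{Introduction}\label{sec:intro}

Given a probability measure $\mu$ on a metric space $(\X,\rho)$ and a non-decreasing loss $\phi$, the generalized Fr\'echet mean, or $\phi$-mean, of $\mu$ is the set
$$\m^\phi_\mu:=\argmin_{x\in\X}\int\phi(\rho(x,y))\,\mu(\mathrm dy).$$
\citet{ABM} prove a strong law for empirical $\phi$-means that is uniform over compact classes of convex losses, and name the selection of $\phi$ from the data as one of its motivations. They also show that, on a symmetric space, a density $f(\rho(\theta,\cdot))$ with strictly decreasing $f$ has $\phi$-mean $\theta$ for every strictly increasing loss with a finite objective.

In that model the loss does not affect the target, so it can be chosen for accuracy alone. The choice matters. On the line, the squared loss is efficient for a Gaussian, converges at rate $n^{-1/2}$ for a uniform law when $n^{-1}$ is possible, and is inconsistent for a Cauchy law. We ask how accurate a $\phi$-mean can be when $\phi$ is learned from the sample, and whether any other estimator can do better.

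We work on $\R^d$ and on the rank-one symmetric spaces, which include spheres, Kendall's planar shape spaces and hyperbolic spaces. We assume only that the profile $f$ is non-increasing. It may be unbounded, discontinuous or without moments. On the line, this is the class of all symmetric unimodal densities.

A staircase profile explains the answer. Suppose that $f$ has $K$ steps, each of which the sample locates to within a distance $h$. A statistician who knows $f$ can pool the evidence from all steps before locating any of them, and finds $\theta$ to within $h/K$. One who does not know $f$ has $K$ separate measurements to average, and obtains $h/\sqrt K$. We therefore attach to each profile its \emph{visible information}, the largest value of $\sum h^{-2}$ over separated radial intervals, of half-widths $h$, on which the decrease of $f$ is statistically significant.

There are four main results. Theorem \ref{thm:upper} gives a data-driven loss whose empirical $\phi$-mean has error at most the inverse square root of the visible information. Theorem \ref{thm:local} shows that this is the minimax rate over the profiles whose shell probabilities agree with those of $f$ to within sampling error. Theorems \ref{thm:price} and \ref{thm:lower} compare this rate with the one available when $f$ is known. The worst ratio is $n^{1/6}$ in the Euclidean and compact cases and $n^{1/2}$ in the hyperbolic case. The difference arises because monotonicity leaves room for only $n^{1/3}$ visible steps of a given width under polynomial volume growth, and for $n$ such steps under exponential growth. All optimality statements hold up to logarithmic factors, some of which enter through the sample size.

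Section \ref{sec:model} defines the model and the estimator, and Section \ref{sec:main} states the theorems. They are proved in Sections \ref{sec:upper}--\ref{sec:lower}. Section \ref{sec:disc} lists open problems, and the appendix proves a lemma on intersections of balls.

\subsection{Literature Review}

That the Fr\'echet mean of an isotropic decreasing density is its centre was shown on two-point homogeneous spaces by \citet{MH}. Rates for parametric radial families on symmetric spaces are given by \citet{Chen}, and rates for a fixed convex loss on Hadamard spaces by \citet{Schotz}.

In Euclidean space the problem goes back to \citet{Stein}. For a fixed symmetric density with finite Fisher information, ignorance of its shape costs nothing asymptotically \citep{Stone,Bickel}. \citet{GLP} give a finite-sample version in terms of the Fisher information after smoothing at a single bandwidth. Among methods that learn the loss, \citet{FKXS} find the convex loss of least asymptotic variance, and \citet{KXZ} select the exponent of a power loss to obtain rates faster than $n^{-1/2}$ for certain compactly supported laws.

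The closest work is that of \citet{CV}, on the line. Write $\omega_f$ for the Hellinger modulus, so that $\omega_f(1/n)$ is Le Cam's two-point bound. For mixtures of $k$ symmetric log-concave densities with a common centre, they attain the error $\omega_f(k\,\mathrm{polylog}(n)/n)$. Using random step densities, they also show that no estimator comes within logarithmic factors of the two-point bound for all symmetric unimodal densities. We replace the factor $k$ inside the modulus by $\sqrt k$ outside it, find the exact exponent in the impossibility result, and identify a rate that can be attained for every profile. To our knowledge these results are new already on the line.

We use several established ideas. Local tests for the decrease of a density at all scales appear in \citet{DW}. Our pilot is a minimum-distance estimator in the manner of \citet{Yatracos}. The passage to a least informative density in a neighbourhood is due to \citet{Huber}; see also \citet{Donoho}. The count $n^{1/3}$ is familiar from \citet{Birge}, and moment bounds for mixtures of likelihood ratios from \citet{IS}.

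\section{Isotropic Models and Visible Information}\label{sec:model}

Throughout, $\X$ has dimension $d$ and diameter $D$, and is one of the following: $\R^d$ (we write $\kappa=0$); a sphere, the circle included, or a projective space, scaled so that $D=\pi$ ($\kappa=1$); or a real, complex, quaternionic or octonionic hyperbolic space with $d\ge2$ and the dual scaling ($\kappa=-1$). Positive constants $c,C,\dots$ and the relation $\asymp$ depend only on $\X$. Unnumbered constants may change from line to line.

We use the following standard properties, which can be read off from the linear models of these spaces \citep{Besse,Helgason}. Any two pairs of points at the same distance are congruent. In polar coordinates the volume is $A(r)\dd r\dd u$, where $\mathrm du$ is the uniform law on directions and, for $0<r<D$,
\begin{equation}\label{eq:area}
A(r)\asymp r^{d-1}\ \ (\kappa=0),\qquad r^{d-1}(\pi-r)^{b}\ \ (\kappa=1),\qquad (r\wedge1)^{d-1}e^{br}\ \ (\kappa=-1),
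\end{equation}
with $b\ge0$ in the second case and $b>0$ in the third. Every comparison of volumes below follows from \eqref{eq:area}. Let $\sn r$ be $r$, $\sin r$ or $\sinh r$ respectively, and let $\chi(r):=\int_0^r\sn$. For unit vectors $u,e$ at a common point, the law of cosines reads
\begin{equation}\label{eq:cos}
\chi\bigl(\rho(\exp ru,\exp\delta e)\bigr)=\chi(r)+\chi(\delta)-\sn r\,\sn\delta\,\langle u,e\rangle-\kappa\,q(u,e)\chi(r)\chi(\delta),
\end{equation}
where $q(u,e)=q(-u,e)\in[1/2,1]$. Finally, the functions $\chi(\rho(x,\cdot))$, $x\in\X$, span a finite-dimensional space. Hence the closed balls $B(x,r)$ form a VC class.

A \emph{profile} is a right-continuous non-increasing function $f:(0,\infty)\to[0,\infty)$ that vanishes on $[D,\infty)$ and satisfies $\int fA=1$. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from
$$\mu_{f,\theta}(\mathrm dy):=f(\rho(\theta,y))\vol(\mathrm dy),$$
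where $f$ and $\theta$ are unknown. Write $V(r)$ and $M_f(r)$ for the volume and the probability of $B(\theta,r)$, both zero for $r\le0$. For an interval $Q=(s,t]$, we write $V(Q)=V(s,t]:=V(t)-V(s)$, and likewise for $M_f$. The intervals $2Q$ and $3Q$ are the dilations of $Q$ about its midpoint.

The benchmark for a known profile is the Hellinger modulus. For $\rho(x,\theta)=\delta$, set
$$\hel_f^2(\delta):=\int\Bigl(\sqrt{f(\rho(\theta,y))}-\sqrt{f(\rho(x,y))}\Bigr)^2\vol(\mathrm dy),\qquad
\omega_f(s):=\sup\{\delta\le D:\hel_f^2(\delta)\le s\}.$$
Recall Le Cam's bound. If two laws for the data have centres $\delta$ apart and total variation distance at most $\gamma$, then under one of them any estimator errs by at least $\delta/2$ with probability at least $(1-\gamma)/2$. For two samples with profile $f$ one may take $\gamma=\sqrt n\,\hel_f(\delta)$, so an error of order $\omega_f(1/(4n))$ is unavoidable. Conversely, for known $f$ the model is VC-subgraph, and the estimator of \citet{BBS} attains $\omega_f(C\log n/n)$. Thus $\omega_f(1/n)$ is the rate for a known profile, up to a logarithm in the sample size.

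\begin{definition}
A \emph{cell} is an interval $I=(r-h,r+h]$ with $0<h\le r$, $r+2h\le D$, and $h\le1$ if $\kappa\ne0$. Its half-width is $h_I:=h$. Its \emph{excess} and \emph{mass} under $f$ are
$$\Delta_I:=M_f(r-h,r]-\frac{V(r-h,r]}{V(r,r+h]}\,M_f(r,r+h],\qquad p_I:=M_f(2I).$$
For $m>0$, the cell is \emph{$m$-visible} if $\Delta_I>0$ and $\Delta_I^2\ge p_I/m$. We then put $\lambda_I:=\Delta_I/p_I$.
\end{definition}

Thus a cell is visible when its inner half is significantly denser than its outer half in a sample of size $m$. For such a cell, $1/m\le\lambda_I\Delta_I\le\Delta_I\le p_I$. We call a family of cells \emph{separated} if the intervals $2I$ are disjoint. A separated family of $m$-visible cells has at most $m$ members, and their widths are bounded below because $M_f$ is uniformly continuous.

\begin{definition}
Let $J^*_m(f)$ be the supremum of $\sum_Ih_I^{-2}$ over separated families of $m$-visible cells. The \emph{visible information} and the associated rate are
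$$J_m(f):=\begin{cases}J_m^*(f),&\kappa=0,\\ J_m^*(f)\vee\pi^{-2},&\kappa=1,\\ J_m^*(f)\vee m,&\kappa=-1,\end{cases}
\qquad R_m(f):=J_m(f)^{-1/2}.$$
\end{definition}

For $m\ge2$ the rate is finite, since in $\R^d$ the cell $(0,2h]$ is $m$-visible for all large $h$.

We now define the estimator. Let $\mathcal S$ be the class of balls and differences of two balls, and put
$$\disc(\mu,\mu'):=\sup_{S\in\mathcal S}\bigl|\sqrt{\mu(S)}-\sqrt{\mu'(S)}\bigr|.$$
To a cell $I=(r-h,r+h]$ we associate the \emph{ramp} $\psi_I(t):=\min\{1,(t-r+h)_+/(2h)\}$. Fix $\alpha\in(0,1/2]$, let $n\ge2$, and set
\begin{equation}\label{eq:m}
m:=\frac{c_*\,n}{\log(n/\alpha)},
\end{equation}
where $c_*$ is a small constant depending on $\X$. Let $\hat\mu_1$ and $\hat\mu_2$ be the empirical measures of the first $\lfloor n/2\rfloor$ observations and of the remaining ones.
\begin{enumerate}
\item Choose a law $\mu_{\tilde f,\tilde\theta}$ in the model that minimizes $\disc(\cdot,\hat\mu_1)$ to within $n^{-1/2}$.
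\item Choose a separated family $\mathcal I$ of cells that are $8m$-visible for $\tilde f$, with $\sum_{I\in\mathcal I}h_I^{-2}\ge J^*_{8m}(\tilde f)/2$. With the weights $\tilde\lambda_I$ computed from $\tilde f$, set
$$\hat\phi(t):=\sum_{I\in\mathcal I}\tilde\lambda_I\psi_I(t)+t\,\one\{\kappa=-1\text{ or }\mathcal I=\emptyset\}.$$
\item Return the empirical $\hat\phi$-mean $\hat\m:=\m^{\hat\phi}_{\hat\mu_2}$.
\end{enumerate}
For measurability, the first choice is made in a fixed countable subset of the model that is dense in total variation. The loss $\hat\phi$ is non-decreasing and piecewise linear, and need not be convex. The minimization in the last step is over all of $\X$. The minimum is attained, because the objective is continuous and, outside a large ball, is either equal to its supremum or tends to infinity.

\section{Main Results}\label{sec:main}

The first theorem holds for every profile.

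\begin{theorem}\label{thm:upper}
There is $c_*>0$ such that, whenever the number $m$ in \eqref{eq:m} is at least $2$, for every profile $f$ and every $\theta\in\X$,
$$\PP_{f,\theta}\Bigl(\sup_{x\in\hat\m}\rho(x,\theta)\le R_m(f)\Bigr)\ge1-\alpha.$$
\end{theorem}

To formulate optimality at a given profile, let
$$\mathcal N_n(f):=\Bigl\{\text{profiles }f':\bigl|\sqrt{M_{f'}(s,t]}-\sqrt{M_f(s,t]}\bigr|\le n^{-1/2}\text{ for all }s<t\Bigr\}.$$
These are the profiles that agree with $f$ to within sampling error on every spherical shell. This neighbourhood is in general larger than a Hellinger ball of radius $n^{-1/2}$.

\begin{theorem}\label{thm:local}
There is $n_0$, depending only on $\X$, such that the following hold for every profile $f$.
\begin{enumerate}
\item[(i)] With $m\ge2$ as in \eqref{eq:m}, for all $f'\in\mathcal N_n(f)$ and $\theta\in\X$,
$$\PP_{f',\theta}\Bigl(\sup_{x\in\hat\m}\rho(x,\theta)\le R_{m/8}(f)\Bigr)\ge1-\alpha.$$
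\item[(ii)] For $n\ge n_0$ there is $f^\circ\in\mathcal N_n(f)$ such that every estimator $\hat\theta$, even one that uses $f^\circ$, satisfies
$$\sup_{\theta\in\X}\PP_{f^\circ,\theta}\Bigl(\rho(\hat\theta,\theta)\ge\tfrac1{128}R_{n\log^4n}(f)\Bigr)\ge\tfrac14.$$
\end{enumerate}
\end{theorem}

We next compare $R_m(f)$ with the rate for a known profile. Put
$$K_m:=m^{1/3}\ \text{ if }\kappa\ge0,\qquad K_m:=m\ \text{ if }\kappa=-1.$$
We call $f$ a \emph{$k$-mixture} if it is a sum of $k$ non-increasing log-concave functions of the radius. For $k=1$ this covers Riemannian Gaussian and Laplace laws and uniform laws on balls.

\begin{theorem}\label{thm:price}
For every $m\ge2$ and every profile $f$,
$$R_m(f)\le64\sqrt{K_m}\;\omega_f\Bigl(\frac{C\log m}{m}\Bigr).$$
If $f$ is a $k$-mixture, then also
$$R_m(f)\le64\sqrt k\;\omega_f\Bigl(\frac{C\log^2m}{m}\Bigr).$$
\end{theorem}

On the line, the triangle inequality for $\hel_f$ gives $\sqrt k\,\omega_f(s)\le2\omega_f(ks)$. Moving $k$ out of the modulus therefore never costs more than a constant, and it gains a factor $\sqrt k$ where $\omega_f$ is linear.

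\begin{theorem}\label{thm:lower}
Let $n\ge16$ and let $1\le k\le K_n$ be an integer. For every estimator $\hat\theta$ there is a law $\mu_{f,\theta}$, a mixture of $k$ uniform laws on concentric balls, such that
$$\PP_{f,\theta}\Bigl(\rho(\hat\theta,\theta)\ge\frac{c\sqrt k}{s}\,\omega_f\Bigl(\frac sn\Bigr)\Bigr)\ge\frac14\qquad\text{for all }0<s\le ck.$$
\end{theorem}

Take $\alpha=1/n$ and $n$ large. By Theorems \ref{thm:upper} and \ref{thm:price}, for every profile the $\hat\phi$-mean has error at most $64\sqrt{K_n}\,\omega_f(C\log^3n/n)$ with probability at least $1-1/n$. By Theorem \ref{thm:lower}, no estimator has this property with $c\sqrt{K_n}/\log^3n$ in place of $64\sqrt{K_n}$. In this sense the price of an unknown profile is $n^{1/6}$ when $\kappa\ge0$ and $n^{1/2}$ when $\kappa=-1$. The same comparison gives the price $\sqrt k$ for $k$-mixtures with $C\log^3n\le k\le K_n$.

\section{Ramp Losses and Proof of Theorem \ref{thm:upper}}\label{sec:upper}

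We first bound the population objective of one ramp. We then show that visible cells are stable under small changes of the law. Both steps are deterministic, and probability enters only in the final proof.

\subsection{The Objective of a Ramp}

For $\rho(x,\theta)=\delta$, define
$$\Omega_\delta(\sigma,\tau):=V(\sigma\wedge\tau)-\vol\bigl(B(x,\sigma)\cap B(\theta,\tau)\bigr).$$
This is the volume of the part of the smaller ball that lies outside the larger one. It is symmetric in $\sigma$ and $\tau$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:balls}
(i) $\Omega_\delta(\sigma,\tau)$ is non-decreasing in $\delta$.

(ii) There is $c_0>0$ such that $\Omega_\delta(\sigma,\tau)\ge c\,V(\tau-\delta,\tau]$ whenever $\delta/4<\tau\le D-\delta$, $|\sigma-\tau|\le c_0\delta$, and $\delta\le1$ if $\kappa\neq0$.

(iii) If $I$ is a cell, $\tau\in I$ and $\delta\le h_I$, then $\int_I\Omega_\delta(\sigma,\tau)\dd\sigma\ge c\,\delta\,V(\tau-\delta,\tau]$.
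\end{lemma}

Fix $\mu=\mu_{f,\theta}$ and let $\nu$ be the measure with $f(t)=\nu(t,\infty)$. Then $\mu$ is the $\nu$-mixture of the volume measures of the balls $B(\theta,\tau)$. For $\rho(x,\theta)=\delta$ put
$$P_\sigma:=\mu\bigl(B(\theta,\sigma)\setminus B(x,\sigma)\bigr),\qquad N_\sigma:=\mu\bigl(B(x,\sigma)\setminus B(\theta,\sigma)\bigr).$$
The mixture representation gives
\begin{equation}\label{eq:layer}
P_\sigma-N_\sigma=\mu(B(\theta,\sigma))-\mu(B(x,\sigma))=\int\Omega_\delta(\sigma,\tau)\,\nu(\mathrm d\tau)\ge0.
\end{equation}
Since $\psi_I(t)$ is the average of $\one\{t>\sigma\}$ over $\sigma\in I$,
\begin{equation}\label{eq:G}
G_I(x):=\int\bigl[\psi_I(\rho(x,y))-\psi_I(\rho(\theta,y))\bigr]\mu(\mathrm dy)=\frac1{2h_I}\int_I(P_\sigma-N_\sigma)\dd\sigma.
\end{equation}

\begin{lemma}\label{lem:drift}
For every cell, $G_I(x)\ge c\,\Delta_I\min(1,\delta/h_I)^2$. If $\kappa=-1$ and $\delta\le1$, then also $\int[\rho(x,y)-\rho(\theta,y)]\,\mu(\mathrm dy)\ge c\,\delta^2$.
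\end{lemma}

\begin{proof}
Let $I=(r-h,r+h]$. By Lemma \ref{lem:balls}(i) we may assume $\delta\le h$. For $\tau\in I$ we have $V(\tau-\delta,\tau]\ge c(\delta/h)V(r-h,\tau]$. Lemma \ref{lem:balls}(iii) then gives
$$G_I(x)\ge c\frac{\delta^2}{h^2}\int_IV(r-h,\tau]\,\nu(\mathrm d\tau)=c\frac{\delta^2}{h^2}\int_I\bigl(f(t)-f(r+h)\bigr)A(t)\dd t.$$
The last integral is at least $\Delta_I$, because the mean density on $(r,r+h]$ is at least $f(r+h)$.

If $\kappa=-1$ and $\delta\le1$, every $\tau>0$ lies in a cell of half-width one, and $V(\tau-\delta,\tau]\ge c\,\delta V(\tau)$. Hence the second integral in the statement, which equals $\int_0^\infty(P_\sigma-N_\sigma)\dd\sigma$, is at least $c\,\delta^2\int V\dd\nu=c\,\delta^2$.
\end{proof}

Given another probability measure $\mu'$, let $P'_\sigma$, $N'_\sigma$ and $G'_I(x)$ be the same quantities with $\mu'$ in place of $\mu$, for the same points $\theta$ and $x$. The next lemma excludes distant minimizers, although ramps are not convex.

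\begin{lemma}\label{lem:far}
There is $c_1\in(0,1)$ with the following property. If $I$ is $m$-visible for $f$, $\disc(\mu,\mu')\le\varepsilon$ and $m\varepsilon^2\le c_1$, then $G'_I(x)\ge G_I(x)/2>0$ whenever $\rho(x,\theta)\ge h_I$.
\end{lemma}

\begin{proof}
We drop the index $I$. Let $t$ be the right endpoint of $I$ and $v:=V(I)$, so that $f(t)v\le p$. For $\sigma,\tau\in I$,
$$N_\sigma\le p+f(t)\,\Omega_\delta(\sigma,t),\qquad\Omega_\delta(\sigma,\tau)\ge\Omega_\delta(\sigma,t)-v.$$
The proof of Lemma \ref{lem:drift} shows that $v\,\nu(I)\ge\Delta$, so $\nu(I)\ge\lambda f(t)$. By \eqref{eq:layer},
$$P_\sigma-N_\sigma\ge\lambda f(t)\bigl(\Omega_\delta(\sigma,t)-v\bigr)\ge\lambda(N_\sigma-2p).$$
Lemma \ref{lem:drift} gives $p=\Delta/\lambda\le CG/\lambda$. Hence the averages of $N_\sigma$ and of $P_\sigma$ over $I$ are at most $CG/\lambda$. Now $|\mu'(S)-\mu(S)|\le2\varepsilon\sqrt{\mu(S)}+\varepsilon^2$ for $S\in\mathcal S$. By \eqref{eq:G} and Jensen's inequality,
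$$G'\ge G-C\varepsilon\sqrt{G/\lambda}-2\varepsilon^2.$$
Since $G\ge\lambda G\ge c\lambda\Delta\ge c/m$, the right side is at least $G(1-C\varepsilon\sqrt m-Cm\varepsilon^2)$.
\end{proof}

\subsection{Stability of Visible Cells}

\begin{lemma}\label{lem:stable}
If $c_1$ is small enough, the following holds. Let $\mu'=\mu_{f',\theta'}$ satisfy $\disc(\mu,\mu')\le\varepsilon$, where $m\varepsilon^2\le c_1$. Then every cell that is $m$-visible for $f$ is $8m$-visible for $f'$, and its two weights $\lambda_I$ differ by a factor of at most $4$. When $\theta'=\theta$, it suffices that the bound defining $\disc$ holds for balls and shells centred at $\theta$.
\end{lemma}

\begin{proof}
Let $I=(r-h,r+h]$ be $m$-visible for $f$, with excess $\Delta$ and mass $p$, and take $x=\theta'$. Applying \eqref{eq:layer} to $\mu'$ gives $P'_\sigma\le N'_\sigma$ for every $\sigma$. Thus $G'_I(\theta')\le0$, and Lemma \ref{lem:far} forces $\rho(\theta,\theta')<h$.

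The inequality $P'_\sigma\le N'_\sigma$ also gives $\sqrt{P_\sigma}\le\sqrt{N_\sigma}+2\varepsilon$. For $\sigma\in[r-2h,r+2h]$ we have $N_\sigma\le M_f(\sigma,\sigma+h]\le Cp$, since $f$ is non-increasing. As $\varepsilon^2\le1/m\le p$, it follows that
$$0\le M_f(\sigma)-\mu(B(\theta',\sigma))=P_\sigma-N_\sigma\le C\varepsilon\sqrt p.$$
Let $(s,t]\subseteq2I$ and let $S$ be the shell with these radii about $\theta'$. Then $|\mu(S)-M_f(s,t]|\le C\varepsilon\sqrt p$. In particular $\mu(S)\le Cp$, and so $|\mu'(S)-\mu(S)|\le C\varepsilon\sqrt p$. Therefore
$$\bigl|M_{f'}(s,t]-M_f(s,t]\bigr|\le C\varepsilon\sqrt p\le C\varepsilon\sqrt m\,\Delta.$$
When $\theta'=\theta$, this follows directly from the bound on shells. Finally $V(r-h,r]\le CV(r,r+h]$, because $r+2h\le D$. So the excess and the mass of $I$ each change by at most $\Delta/2$ when $c_1$ is small, which gives both claims.
\end{proof}

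\subsection{Concentration and Conclusion}

We use two standard inequalities. Put $L:=\log(n/\alpha)$. As $\mathcal S$ is a VC class, the relative deviation bounds of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL} show that, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:VC}
\disc(\mu,\hat\mu_1)\vee\disc(\mu,\hat\mu_2)\le C\sqrt{L/n}.
\end{equation}
Also, if $|W|\le1$ and $\int W^2\dd\mu\le C\int W\dd\mu$, then Bernstein's inequality gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:Bern}
\int W\dd\hat\mu_2\ge\frac12\int W\dd\mu-\frac{Ct}n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
None of the constants below depends on $c_*$, once $c_*$ is small. Condition on a first half of the sample that satisfies its part of \eqref{eq:VC}. Then $\disc(\mu,\mu_{\tilde f,\tilde\theta})\le C\sqrt{L/n}$, and Lemma \ref{lem:stable} applies in both directions. From $f$ to $\tilde f$ it gives
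\begin{equation}\label{eq:captured}
\sum_{I\in\mathcal I}h_I^{-2}\ge\tfrac12J^*_{8m}(\tilde f)\ge\tfrac12J_m^*(f).
\end{equation}
From $\tilde f$ to $f$ it shows that each $I\in\mathcal I$ is $64m$-visible for $f$, with $\lambda_I/4\le\tilde\lambda_I\le4\lambda_I$.

Let $h$ be one of the at most $8m$ half-widths occurring in $\mathcal I$. For $\delta=\rho(x,\theta)\le h$, put
$$W_{h,x}(y):=\sum_{I\in\mathcal I:\,h_I\ge h}\tilde\lambda_I\bigl[\psi_I(\rho(x,y))-\psi_I(\rho(\theta,y))\bigr].$$
The term of index $I$ vanishes unless $\rho(\theta,y)\in2I$, so the terms have disjoint supports. Hence $|W_{h,x}|\le1$ and, by Lemma \ref{lem:drift},
$$\int W_{h,x}^2\dd\mu\le\sum_{h_I\ge h}\tilde\lambda_I^2\frac{\delta^2}{h_I^2}p_I\le4\sum_{h_I\ge h}\tilde\lambda_I\frac{\delta^2}{h_I^2}\Delta_I\le C\int W_{h,x}\dd\mu.$$
Moreover $W_{h,x}$ is $h^{-1}$-Lipschitz in $x$, and $B(\theta,h)$ has an $(h/n)$-net with at most $Cn^d$ points. Apply \eqref{eq:Bern} with $t=CL$ at each point of each net. With probability at least $1-\alpha/4$, for all such $h$ and all $x\in B(\theta,h)$,
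\begin{equation}\label{eq:near}
\int W_{h,x}\dd\hat\mu_2\ge\frac12\sum_{h_I\ge h}\tilde\lambda_IG_I(x)-\frac{CL}n.
\end{equation}

If $\kappa=-1$, the same argument and the second part of Lemma \ref{lem:drift} give, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:median}
\int[\rho(x,\cdot)-\rho(\theta,\cdot)]\dd\hat\mu_2\ge c\min(1,\delta)^2-\frac{CL}n
\end{equation}
for all $x\in B(\theta,1)$. The right side is positive at $\delta=1$, since $L/n=c_*/m$. The left side is convex along geodesics and vanishes at $\theta$. Thus \eqref{eq:median} holds for all $x\in\X$.

Let $F$ be the empirical objective of $\hat\phi$ under $\hat\mu_2$. We may assume that $\mathcal I\ne\emptyset$ or $\kappa=-1$, since otherwise $R_m(f)=D$ by \eqref{eq:captured}. Given $x\in\X$, we use \eqref{eq:near} for the cells with $h_I>\delta$, and Lemma \ref{lem:far} with $\mu'=\hat\mu_2$ for the others. Since $\tilde\lambda_I\Delta_I\ge c/m$, Lemma \ref{lem:drift} yields
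$$F(x)-F(\theta)\ge\frac cm\Bigl[\sum_{I\in\mathcal I}\min\Bigl(1,\frac\delta{h_I}\Bigr)^2+m\min(1,\delta)^2\,\one\{\kappa=-1\}\Bigr]-\frac{Cc_*}m.$$
If $c_*$ is small, the bracket is at most $1/2$ at every minimizer of $F$. None of the minima in the bracket can then equal one. Hence $\delta^2J_m^*(f)\le1$ by \eqref{eq:captured}, and $m\delta^2\le1$ if $\kappa=-1$. If $\kappa=1$, then $\delta\le\pi$ in any case. This proves $\delta\le R_m(f)$.
\end{proof}

\section{Comparison with the Hellinger Modulus}\label{sec:hell}

In this section $m\ge2$ is arbitrary. We write $J=J_m(f)$, $R=R_m(f)$, $\ell=\log m$ and $g=\sqrt f$. For a point $x$, let $g_x:=g(\rho(x,\cdot))$.

\subsection{A Dyadic Partition}

A \emph{scale} is a number $H=2^j\pi$, $j\in\mathbb Z$, with $H\le\pi/8$ if $\kappa\ne0$. The next lemma divides the radii into intervals on which no decrease is visible, and bounds their total contribution at each scale.

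\begin{lemma}\label{lem:partition}
Let $0<\delta=\rho(x,\theta)\le R/64$ and let $H_0$ be the scale in $[2\delta,4\delta)$. There is a partition $\mathcal Q$ of $(2H_0,D-3H_0]$ into dyadic intervals, with lengths $|Q|$ that are scales at least $H_0$, with the following properties. Write $o_Q$ for the oscillation of $g$ on the closure of $3Q$.
\begin{enumerate}
\item[(i)] For $Q\in\mathcal Q$, we have $A\asymp V(Q)/|Q|$ on $3Q$, and $V(Q)o_Q^2\le C/m$.
\item[(ii)] For each scale $H$,
$$E(H):=\sum_{Q\in\mathcal Q:\,|Q|=H}V(Q)o_Q^2\le\frac Cm\bigl(1+\min(\ell JH^2,K_m)\bigr).$$
\item[(iii)] On the set $\mathcal E$ of points $y$ with $\rho(\theta,y)\le3H_0$ or $\rho(\theta,y)>D-4H_0$,
$$\int_{\mathcal E}(g_\theta-g_x)^2\dd\!\vol\le C\ell/m.$$
\end{enumerate}
\end{lemma}

\begin{proof}
At scale $H$, let $Q_i:=((i-1)H,iH]$, $v_i:=V(Q_i)$ and $a_i:=M_f(Q_i)/v_i$, with $a_0:=a_1$. The $a_i$ are non-increasing, and consecutive $v_i$ are comparable. For $1\le i\le D/H-2$ put
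$$\eta_i:=v_i\bigl(\sqrt{a_i}-\sqrt{a_{i+1}}\bigr)^2.$$
Then $\eta_i\le v_ia_i$, so $\sum_i\eta_i\le1$. Call $i$ \emph{loud} if $\eta_i>C_1/m$, with $C_1\ge1$ chosen next.

\emph{Counting loud indices.} The cell $Q_i\cup Q_{i+1}$ has excess $\Delta=v_i(a_i-a_{i+1})$, so $\Delta^2\ge v_ia_i\eta_i$. Its mass is at most $Cv_ia_{i-1}$. Fix $B$ so large that $a_{i-1}>Ba_i$ implies $\eta_{i-1}\ge2v_ia_i\ge2\eta_i$. Then fix $C_1$ so large that the cell is $m$-visible whenever $i$ is loud and $a_{i-1}\le Ba_i$. Starting at a loud index and moving left, $\eta$ doubles at each step until we meet a visible cell. This takes at most $\log_2m$ steps. The visible cells of this form split into four separated families, so there are at most $4JH^2$ of them, and none if $H<R$. Hence there are at most $C\ell JH^2$ loud indices, and none if $H<R$.

There are also at most $m$ loud indices, since $\sum\eta_i\le1$. If $\kappa\ge0$, then $v_i\le CV(jH)/j$ for $j\le i<2j$, while $a_jV(jH)\le1$. By telescoping, $\sum_{j\le i<2j}\sqrt{\eta_i}\le C/\sqrt j$. Summing over $j=j_0,2j_0,\dots$ bounds the number of loud indices by $j_0+C\sqrt{m/j_0}$, and we take $j_0=\lceil m^{1/3}\rceil$. In every case there are at most $C\min(\ell JH^2,K_m)$ loud indices.

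\emph{The partition.} Call $Q_i$ \emph{quiet} if $3\le i\le D/H-3$ and none of $i-2,\dots,i+1$ is loud. Since $o_{Q_i}\le\sqrt{a_{i-2}}-\sqrt{a_{i+2}}$,
\begin{equation}\label{eq:osc}
V(Q_i)\,o_{Q_i}^2\le C(\eta_{i-2}+\dots+\eta_{i+1}),
\end{equation}
so quiet intervals satisfy (i). Let $\mathcal Q$ consist of the maximal quiet intervals of length at least $H_0$. As $H_0<R$, they partition $(2H_0,D-3H_0]$.

If $2H$ is a scale, the dyadic parent of an interval of length $H$ in $\mathcal Q$ is not quiet. It is then one of at most five end intervals, or it is within two places of a loud index. This gives (ii) at such scales. At the largest scale there are at most eight intervals if $\kappa=1$. If $\kappa=-1$, then \eqref{eq:osc} gives $E(\pi/8)\le C$, which suffices because $J\ge m=K_m$.

\emph{The ends.} The scales $t_j:=2^{1-j}H_0$, $j\ge0$, are below $R/8$ and so have no loud index. Let $U_j:=V(2t_j)$, and let $\bar g_j^2$ be the mean density on $B(\theta,2t_j)$. At scale $t_j$, the numbers $\bar g_j$, $\bar g_{j+1}$ and the values of $g$ on $(t_j,2t_j]$ all lie in $[\sqrt{a_3},\sqrt{a_1}]$. This interval has length at most $C/\sqrt{mU_j}$. Since the $U_j$ decrease geometrically, $|\bar g_j-\bar g_0|\le C/\sqrt{mU_j}$.

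It follows that each shell $(t_j,2t_j]$ contributes at most $C/m$ to $\int(g_\theta-\bar g_0)^2\dd\!\vol$. The ball $B(\theta,2t_j)$ contributes at most
$$2U_j(\bar g_j^2+\bar g_0^2)\le C/m+CU_j/U_0\le C/m+C2^{-j}.$$
Stopping at $j=\lceil\log_2m\rceil$ gives $\int_{B(\theta,4H_0)}(g_\theta-\bar g_0)^2\le C\ell/m$. The same holds with $x$ in place of $\theta$. Both balls contain $B(\theta,3H_0)$, so this part of $\mathcal E$ satisfies (iii).

If $\kappa=1$, repeat the argument with $U_j:=V(\pi-4t_j,\pi]$ and $\bar g_j:=g(\pi-4t_j)$. With $i=\pi/t_j$, the values of $g$ on $[\pi-4t_j,\pi-2t_j]$ lie in $[\sqrt{a_{i-1}},\sqrt{a_{i-4}}]$, which has length at most $C/\sqrt{mU_j}$. Each such shell again contributes at most $C/m$. The region beyond $\pi-4t_j$ contributes at most $\bar g_0^2U_j\le U_j/V(\pi/2)\le C2^{-j}$. This proves (iii).
\end{proof}

We record two consequences. If $\rho(\theta,y)=t>\delta$, then $|g_\theta(y)-g_x(y)|\le g(t-\delta)-g(t+\delta)$. On $2Q$ this difference is at most $o_Q$, and its integral in $t$ is at most $2\delta o_Q$. Hence
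\begin{equation}\label{eq:linear}
\int_{\{\rho(\theta,\cdot)\in2Q\}}(g_\theta-g_x)^2\dd\!\vol\le C\frac\delta{|Q|}V(Q)\,o_Q^2.
\end{equation}
Next, call a scale $H\ge H_0$, or an interval of that length, \emph{short} if $H<m\delta$, and \emph{long} otherwise. There are at most $C\ell$ short scales. Since $E(H)\le C$ and $J\delta^2\le1$, Lemma \ref{lem:partition}(ii) gives
\begin{equation}\label{eq:sums}
\sum_{H\text{ long}}\frac\delta HE(H)\le\frac Cm,\qquad\sum_{H\text{ short}}\frac{\delta^2}{H^2}E(H)\le\frac{C\ell^2}m.
\end{equation}

\subsection{Proofs of Theorems \ref{thm:local} and \ref{thm:price}}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For $a,K>0$, summing two geometric series gives
\begin{equation}\label{eq:geo}
\sum_{H\ge H_0}\frac\delta H\bigl(1+\min(aH^2,K)\bigr)\le C\bigl(1+\delta\sqrt{aK}\bigr).
\end{equation}
Take $\delta=R/(64\sqrt{K_m})$. By Lemma \ref{lem:partition}, \eqref{eq:linear} and \eqref{eq:geo},
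$$\hel_f^2(\delta)\le\frac{C\ell}m+C\sum_H\frac\delta HE(H)\le\frac Cm\bigl(\ell+\delta\sqrt{\ell JK_m}\bigr)\le\frac{C\ell}m.$$
This is the first claim.

Now let $f=f_1+\dots+f_k$ be a $k$-mixture and take $\delta=R/(64\sqrt k)$. The set $\mathcal E$ and the long intervals contribute at most $C\ell/m$ to $\hel_f^2(\delta)$. Fix a short scale $H$. Choose a constant $B\ge2$ such that $A(t+H/2)\le(B/2)A(t)$ for $t\ge H/2$, and let
$$s_j:=\inf\{t>0:f_j(t+H/2)\le f_j(t)/B\}.$$
By log-concavity, the inequality in this definition holds for all $t>s_j$. So the mass of $f_j$ beyond the radius $s_j+(i+1)H/2$ is at most $2^{-i}$ times its total mass.

Call an interval $Q\in\mathcal Q$ of length $H$ \emph{exceptional} if it lies within $3\ell H$ of some $s_j$. There are at most $Ck\ell$ of these. By \eqref{eq:linear} they contribute at most $C(\delta/H)\min(E(H),k\ell/m)$. By \eqref{eq:geo}, the sum of this over $H$ is at most $C(1+\ell\delta\sqrt{Jk})/m\le C\ell/m$.

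Let $Q$ be non-exceptional and $t\in Q$. If $s_j$ lies to the right of $Q$, then $z:=\log\bigl(f_j(t-\delta)/f_j(t+H)\bigr)$ is at most $3\log B$. Convexity of $-\log f_j$ gives
$$f_j(t-\delta)-f_j(t+\delta)\le\frac{2\delta}H\,z\,f_j(t-\delta)\le C\frac\delta H\bigl(f_j(t-\delta)-f_j(t+H)\bigr).$$
For the other $j$, we bound the left side by $f_j(t-\delta)$. Summing over $j$ and dividing by $g(t-\delta)$, when this is positive, we obtain
$$\bigl(g(t-\delta)-g(t+\delta)\bigr)^2\le C\frac{\delta^2}{H^2}o_Q^2+2\sum_{j:\,s_j\le t-3\ell H}f_j(t-\delta).$$
Integrate against $A(t)\dd t$ over all non-exceptional intervals of length $H$. By the tail bound for the $f_j$, the result is at most $C(\delta/H)^2E(H)+C/m$. Summing over the short scales and using \eqref{eq:sums} gives $\hel_f^2(\delta)\le C\ell^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For $f'\in\mathcal N_n(f)$, the last sentence of Lemma \ref{lem:stable} gives $R_m(f')\le R_{m/8}(f)$. Thus (i) follows from Theorem \ref{thm:upper}.

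For (ii), we construct for every $m\ge2$ a profile $f^\circ$ such that, with $\delta=R/64$,
\begin{equation}\label{eq:smooth}
\sup_{s<t}\bigl|\sqrt{M_{f^\circ}(s,t]}-\sqrt{M_f(s,t]}\bigr|\le\frac{C\ell}{\sqrt m},\qquad\hel_{f^\circ}^2(\delta)\le\frac{C\ell^3}m.
\end{equation}
For $m=n\log^4n$ and $n\ge n_0$, this gives $f^\circ\in\mathcal N_n(f)$ and $\sqrt n\,\hel_{f^\circ}(\delta)\le1/2$. Le Cam's bound then proves (ii).

Write $f=f_*+\sum_Qf_Q$, where the sum runs over the short intervals of $\mathcal Q$ and $f_Q(t):=\nu(Q\cap(t,\infty))$. Let $\Xi$ be the survival function of the triangular law on $[-1,1]$, so that $|\Xi'|\le1$ and $(\Xi')^2\le2\Xi$. Define
$$f_Q^\circ(t):=\int_Q\Xi\Bigl(\frac{V(t)-V(\tau)}{c_2V(Q)}\Bigr)\nu(\mathrm d\tau),\qquad f^\circ:=f_*+\sum_Qf_Q^\circ.$$
Here $c_2$ is small enough that $f_Q^\circ=f_Q$ outside $2Q$. By symmetry of the triangular law, $\int(f^\circ_Q-f_Q)A=0$ and $f_Q^\circ\ge f_Q/2$. So $f^\circ$ is a profile and $f^\circ\ge f/2$. With $\gamma_Q:=\inf_{3Q}g$, we have
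$$|f_Q^\circ-f_Q|\le\nu(Q)\le2o_Q(\gamma_Q+o_Q).$$

An interval $Q$ changes the mass of $S=(s,t]$ only if the closure of $2Q$ contains $s$ or $t$. At most $C\ell$ short intervals do so. By Lemma \ref{lem:partition}(i), each changes the mass by at most
$$\nu(Q)\,V(S\cap2Q)\le C\bigl(1/m+\sqrt{M_f(S)/m}\bigr).$$
Treating the cases $M_f(S)\ge1/m$ and $M_f(S)<1/m$ separately gives the first bound in \eqref{eq:smooth}.

For the second bound, the Cauchy--Schwarz inequality gives, on $2Q$,
$$|(f^\circ_Q)'|\le\frac C{|Q|}\min\Bigl(\nu(Q),\sqrt{\nu(Q)f_Q^\circ}\Bigr)\le\frac{C\,o_Q}{|Q|}\sqrt{f^\circ}.$$
In the last step we use the first entry of the minimum and $f^\circ\ge\gamma_Q^2/2$ if $\gamma_Q\ge o_Q$, and the second entry otherwise. Let $t=\rho(\theta,y)$ and $t'=\rho(x,y)$. Since $f^\circ$ is non-increasing,
$$\bigl|\sqrt{f^\circ(t)}-\sqrt{f^\circ(t')}\bigr|\le\frac{|f^\circ(t)-f^\circ(t')|}{\sqrt{f^\circ(t\wedge t')}}\le C\sum_Q\frac\delta{|Q|}o_Q\one\{t\in3Q\}+\frac{|f_*(t)-f_*(t')|}{\sqrt{f(t\wedge t')/2}},$$
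with $0/0=0$. The sum has at most $C\ell$ non-zero terms, so by \eqref{eq:sums} its square integrates to at most $C\ell^3/m$. The last term is at most $C|g(t)-g(t')|$, and it vanishes unless $y\in\mathcal E$ or $t\in2Q$ for a long $Q$. Its square integrates to at most $C\ell/m$ by Lemma \ref{lem:partition}(iii), \eqref{eq:linear} and \eqref{eq:sums}.
\end{proof}

\section{Random Staircases and Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We give the profile $k$ steps at random radii. When the radius of a step is known, its contribution to the squared Hellinger distance is linear in the displacement of the centre. We show that averaging over the radius makes this contribution quadratic.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The profiles.} For $1\le j\le k$ define radii $r_j$, levels $z_j$ and a width $w$ by
\begin{align*}
r_j&=1+\frac jk,& z_j&=\frac{(k+1-j)^2}{k^2V(1)},& w&=\frac{k^2}{8n}&&(\kappa\ge0),\\
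r_j&=j,& z_j&=\frac{C_2}{kV(j)},& w&=\frac k{8n}&&(\kappa=-1),
\end{align*}
and put $z_{k+1}=0$. Since $k\le K_n$, we have $w\le1/8$, and the radii are at least $8w$ apart. In both cases
\begin{equation}\label{eq:steps}
n\,w\,A(r_j)\bigl(\sqrt{z_j}-\sqrt{z_{j+1}}\bigr)^2\asymp1\quad(j\le k),\qquad z_j\le Cz_{j+1}\quad(j<k).
\end{equation}
Let $\tau_1,\dots,\tau_k$ be independent, with $\tau_j$ uniform on $[r_j-w,r_j+w]$, and set
$$\varphi_\tau(t):=\sum_{j=1}^k(z_j-z_{j+1})\one\{t<\tau_j\}.$$
For a suitable $C_2$, its total mass lies in $[1,C]$. Let $f_\tau$ be the normalized profile.

For any profile, writing $g=\sqrt f$ as a mixture of indicators gives $\hel_f^2(\delta)=2\iint\Omega_\delta\dd g\dd g$. This is non-decreasing in $\delta$. For $f=f_\tau$ we keep only the diagonal terms. Lemma \ref{lem:balls}(ii) and \eqref{eq:steps} give $\hel_f^2(\delta)\ge ck\delta/(nw)$ for $\delta\le w$. Hence, for every $\tau$,
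\begin{equation}\label{eq:oracle}
\omega_{f_\tau}(s/n)\le Csw/k\qquad(0<s\le ck).
\end{equation}

\emph{Reduction to one step.} Fix $\theta_0,\theta_1$ at distance $\delta:=c_3w/\sqrt k$, where $c_3\le1$ is small. Let $\Pi_a$ be the law of the Poisson process with intensity $2n\,\varphi_\tau(\rho(\theta_a,\cdot))\vol$, averaged over $\tau$. The shells $Y_j:=\{|\rho(\theta_0,\cdot)-r_j|\le2w\}$ are disjoint. Outside them the intensity depends on neither $a$ nor $\tau$, and on $Y_j$ it depends only on $a$ and $\tau_j$. Each $\Pi_a$ is therefore a product over these regions. The squared Hellinger distance between $\Pi_0$ and $\Pi_1$ is at most $\sum_j\hel_j^2$, where $\hel_j$ is the distance between the restrictions to $Y_j$.

For Poisson processes, the Hellinger distance between the laws is at most that between the intensities. By convexity and \eqref{eq:steps}, $\hel_k^2\le Cnz_kA(r_k)\delta\le C\delta/w$.

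\emph{One step.} Let $j<k$ and $Y=Y_j$. On $Y$ the intensity is $\Lambda(1+\beta\one_B)$, where $B=B(\theta_a,\tau_j)$, $\Lambda=2nz_{j+1}$ and $\beta=z_j/z_{j+1}-1\le C$. By \eqref{eq:steps}, $\Lambda\beta^2\vol(Y)\le C$. Take expectations under the constant intensity $\Lambda$. Let $Z(a,\sigma)$ be the likelihood ratio for the ball $B(\theta_a,\sigma)$, and let $\bar Z_a$ be its average over $\sigma\in[r_j-w,r_j+w]$. Then
$$\hel_j^2\le\E\frac{(\bar Z_0-\bar Z_1)^2}{\bar Z_0}\le\bigl(\E(\bar Z_0-\bar Z_1)^4\bigr)^{1/2}\bigl(\E\bar Z_0^{-2}\bigr)^{1/2}.$$
The exponential formula for Poisson processes gives
$$\E Z(0,\sigma)^{-2}=\exp\bigl\{\Lambda\vol(Y\cap B(\theta_0,\sigma))\,[(1+\beta)^{-2}-1+2\beta]\bigr\}\le C.$$
Thus $\E\bar Z_0^{-2}\le C$ by Jensen's inequality. With $B_i=B(\theta_{a_i},\sigma_i)$, the same formula gives
$$\Gamma(a,\sigma):=\E\prod_{i=1}^4Z(a_i,\sigma_i)=\exp\Bigl\{\Lambda\sum_{T\subseteq\{1,\dots,4\},\,|T|\ge2}\beta^{|T|}\vol\Bigl(Y\cap\bigcap_{i\in T}B_i\Bigr)\Bigr\}.$$
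We have $\Gamma\le C$, and changing one $a_i$ changes $\log\Gamma$ by at most $C\delta/w$. The fourth moment of $\bar Z_0-\bar Z_1$ is the average, over independent uniform radii $\sigma_1,\dots,\sigma_4$, of
$$\Sigma(\sigma):=\sum_{a\in\{0,1\}^4}(-1)^{a_1+\dots+a_4}\,\Gamma(a,\sigma).$$

Join two indices when their radii differ by at most $\delta$. Two balls whose indices are not joined are nested, whichever centres they have. Also $\vol(Y\cap B_i)$ does not depend on $a_i$. There are three cases.
\begin{itemize}
\item Some index $i$ is isolated. Then each intersection involving $B_i$ either equals $B_i$ or is unchanged when $B_i$ is omitted. So $\Gamma$ does not depend on $a_i$, and $\Sigma=0$.
\item The graph has two components of size two. This has probability at most $C(\delta/w)^2$. Each intersection depends on the centres in one component only. Hence $\Sigma$ is a product of two alternating sums, and $|\Sigma|\le C(\delta/w)^2$.
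\item The graph is connected. This has probability at most $C(\delta/w)^3$, and $|\Sigma|\le C\delta/w$.
\end{itemize}
Thus $\E(\bar Z_0-\bar Z_1)^4\le C(\delta/w)^4$, and $\hel_j^2\le C(\delta/w)^2$.

\emph{Conclusion.} We have shown that $\sum_j\hel_j^2\le C(c_3^2+c_3)$. Choose $c_3$ so that $\Pi_0$ and $\Pi_1$ have total variation distance at most $1/4$. By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $2/n\le1/8$. Otherwise, $n$ of its points chosen at random form, given $\tau$, an i.i.d.\ sample from $\mu_{f_\tau,\theta_a}$, to which we apply $\hat\theta$. By Le Cam's bound there are $a$ and $\tau$ with
$$\PP_{f_\tau,\theta_a}\bigl(\rho(\hat\theta,\theta_a)\ge\delta/2\bigr)\ge\tfrac38-\tfrac18=\tfrac14.$$
Finally, \eqref{eq:oracle} gives $\delta/2\ge c\sqrt k\,\omega_{f_\tau}(s/n)/s$ for $0<s\le ck$.
\end{proof}

For $k=\lfloor K_n\rfloor$, this proof forces an error of order $n^{-1/2}$ in all three geometries. For the same profiles, $\omega_f(1/n)$ is at most $Cn^{-2/3}$ when $\kappa\ge0$ and at most $C/n$ when $\kappa=-1$.

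\section{Discussion and Open Problems}\label{sec:disc}

For isotropic decreasing densities on the spaces considered here, $\phi$-means with a learned loss are as accurate as any estimator, in the minimax senses of Theorems \ref{thm:local} and \ref{thm:lower} and up to logarithms. We do not know whether the logarithms can be removed at a fixed confidence level, or whether one loss can also attain the exact efficiency bound in regular models. We have not tracked the dependence of the constants on the dimension, and we make no claim about the cost of computing the pilot fit.

The geometry enters through \eqref{eq:area}, Lemma \ref{lem:balls} and the VC property of balls. In higher rank, the volume of an intersection of two balls depends on the direction between their centres. On products such as $S^1\times\R$, different directions can also carry very different amounts of information. An extension to all symmetric spaces will probably need a matrix-valued version of the visible information.

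\appendix
\section{Intersections of Balls}

\begin{proof}[Proof of Lemma \ref{lem:balls}]
(i) Let $a_1,a_2$ be non-increasing Lipschitz functions with bounded support, and let $e$ be the unit vector at $x$ pointing to $\theta$. The derivative of
$$x\mapsto\int a_1(\rho(x,y))\,a_2(\rho(\theta,y))\vol(\mathrm dy)$$
in the direction $e$ is
$$\iint\bigl(-a_1'(r)\bigr)\langle u,e\rangle\,a_2\bigl(\rho(\theta,\exp_xru)\bigr)A(r)\dd r\dd u.$$
If $\langle u,e\rangle\ge0$, then \eqref{eq:cos} shows that $\exp_x(ru)$ is at least as close to $\theta$ as $\exp_x(-ru)$. Pairing $u$ with $-u$ shows that the derivative is non-negative. We now let $a_1$ and $a_2$ tend to indicators.

(ii) Put $\delta':=16c_0\delta$, with $c_0$ small. By (i) it suffices to bound $\Omega_{\delta'}$. Let $x=\exp_\theta(\delta'e)$ and $t=\sigma\vee\tau$. Consider the points $y=\exp_\theta(su)$ with $t<s\le t+c_0\delta$ and $\langle u,e\rangle\ge1/2$. They fill a set of volume at least $cV(t,t+c_0\delta]\ge cV(\tau-\delta,\tau]$.

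Since $s\ge\delta/4$ and $D-s\ge\delta/2$, we have $1+|\kappa|\chi(s)\le C\sn(s)/\delta$. So for small $c_0$, \eqref{eq:cos} gives
$$\chi(\rho(x,y))-\chi(s)\le\chi(\delta')\bigl(1+|\kappa|\chi(s)\bigr)-\tfrac12\sn s\,\sn\delta'\le-\tfrac14\delta'\sn s.$$
Also $\sn\le2\sn s$ on $[s-\delta',s]$. Hence $\rho(x,y)\le s-\delta'/8\le t-c_0\delta\le\sigma\wedge\tau$. All these points therefore lie in $B(x,\sigma\wedge\tau)\setminus B(\theta,t)$, which has volume $\Omega_{\delta'}(\sigma,\tau)$.

(iii) If $\tau>\delta/4$, then (ii) applies, because $\tau\le D-h_I$. It holds on a subinterval of $I$ of length at least $c_0\delta$. If $\tau\le\delta/4$, then $[\delta/4,\delta/2]\subseteq I$. For $\sigma$ in this interval the two balls are disjoint, so $\Omega_\delta(\sigma,\tau)=V(\tau)$.
\end{proof}

\end{document}
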